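# Sharp Bounds on Non-Repeatable Splits in Bootstrap and Jackknife Consensus Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty in an estimated tree is usually reported by keeping the splits whose bootstrap or jackknife support exceeds a threshold. We identify an error rate that this rule controls. Call a split *repeatable* if its support exceeds one half in most datasets of the given size. The repeatable splits form a tree. Suppose that the data are i.i.d. and that only a vanishing fraction of splits hinge on a bounded number of observations. For $\alpha\le 0.3$, raising the delete-half jackknife threshold from $1/2$ to $1-\alpha$ then multiplies the expected number of non-repeatable splits by at most $2\alpha$, up to an error that is asymptotically negligible relative to the number of leaves. The estimator is otherwise arbitrary, and the number of leaves may grow at any rate. For the bootstrap the factor is $2\Phi(\Phi^{-1}(\alpha)/\sqrt{e-1})$. Both factors are attained, and the condition on the estimator cannot be dropped. A discounted jackknife support needs no such condition. It gives finite-sample control of the false discovery rate relative to the repeatable tree, without sample splitting. For quartet-plurality estimators under the multispecies coalescent, this control also holds relative to the species tree. The proofs rest on a dimension-free isoperimetric inequality for averages over subsamples.

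**Keywords:** bootstrap, false discovery rate, isoperimetry, jackknife, phylogenetic trees, stability selection

## 1 Introduction

Since Felsenstein (1985), most published phylogenies have carried support values. The analyst resamples sites or genes, reruns a tree estimator, and records how often each split appears. Splits below a threshold such as 70% or 95% are collapsed. It is not evident that this practice controls any error rate. The estimator may be a complicated pipeline, the reported splits are selected from exponentially many candidates, and the same data are used to select and to assess them.

Valdez Cabrera, Willis and Taeb (2025) defined the false discovery rate (FDR) of a tree estimate relative to a population summary tree, and built a new estimator to control it. Their method splits the sample, calibrates its thresholds through an exchangeability condition, and becomes difficult to run at about twenty leaves. They were motivated in part by splits that have high conventional support but disappear when the gene set changes slightly. Their framework raises a question about existing practice: do ordinary support values control false discoveries, and is this sensitivity what makes them fail?

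We answer this question when a false discovery means a split that does not replicate. A split is *repeatable* if its support exceeds $1/2$ with probability greater than $1/2$ over datasets. Let $K$ be the number of internal edges of a binary tree on the leaf set. Let $V(\alpha)$ be the number of non-repeatable splits with support at least $1-\alpha$, where $\alpha\le0.3$. For i.i.d. data and the delete-half jackknife, we prove that

$$\mathbb E\,V(\alpha)\le (2\alpha+o(1))\,K$$

as the sample size grows. The only condition on the estimator is that, for each fixed $k$, the expected number of splits that can be gained or lost by deleting $k$ observations is $o(K)$. No relation between $K$ and the sample size is required.

Under the same condition, the bootstrap has a larger sharp constant. At 95% support the bound is $0.10K$ for the jackknife and about $0.21K$ for the bootstrap. The gap disappears in the classical regime of a fixed finite sample space.

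We also show how to discount the votes of the resamples so that a bound of the same form holds for every estimator and sample size. This yields finite-sample FDR control, although with conservative constants.

These guarantees concern sampling error. A biased estimator can repeat a wrong split, and we do not claim that support values detect this. Section 5 gives a class of estimators and models for which every repeatable split is true.

### 1.1 Related work

**Support values in phylogenetics.** Hillis and Bull (1993) distinguished accuracy from repeatability and studied both by simulation. Our definition adapts theirs by asking whether a split recurs in the resampling consensus. Theoretical work has mostly considered a fixed number of taxa. Efron, Halloran and Holmes (1996) analyzed regions with smooth boundaries. Susko (2009) showed that bootstrap support for a split is not a first-order correct p-value, and Huang et al. (2021) studied its limiting behavior further. Shimodaira and Terada (2019) constructed approximately unbiased selective p-values from the distance to a boundary and its curvature. For a flat boundary, their correction doubles the p-value. For the null hypothesis of non-repeatability, we show that the same factor of two holds as an inequality with no smoothness assumption on the boundary.

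**Multiple testing and stability selection.** Meinshausen and Bühlmann (2010) bounded false selections under an exchangeability condition. Shah and Samworth (2013) removed it by treating a feature as null when its selection probability is at most $\theta$. We borrow this idea, and also their device of summing bounds that are proportional to selection probabilities. Their assumption-free bound multiplies the expected number of null selections by $\theta/(1-2\alpha)$, which does not vanish with $\alpha$. Their refinements require shape constraints. We define nulls by the median of the support, where they use its mean, and our factor vanishes with $\alpha$. Sensitivity to a few deletions was documented for phylogenies by Shen, Hittinger and Rokas (2017), and studied in general by Broderick, Giordano and Meager (2020).

**Isoperimetry and bagging.** Soloff, Barber and Willett (2024) bounded the sum of squared leave-one-out changes of a bagged algorithm. The ratio $r/(1-r)$ below appears in their bound. We need a version that is sharp at every support level, and a way to turn it into a tail bound. For these we adapt the inductive proof of Bobkov's (1997) inequality and of its reverse form (see Barthe, Cordero-Erausquin and Fradelizi, 2001). Induction with small increments also underlies the work of De, Mossel and Neeman (2013). The Lipschitz property of the probit of a Gaussian-smoothed indicator, used for Theorem 4, is familiar from Cohen, Rosenfeld and Kolter (2019).

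## 2 Background

### 2.1 Tree preliminaries

*Splits.* Fix a leaf set $\mathcal X$ with $|\mathcal X|\ge4$, and put $K=|\mathcal X|-3$. A split is a bipartition of $\mathcal X$ with at least two leaves on each side. An unrooted tree $T$ on $\mathcal X$ is determined by the set $\mathcal S(T)$ of splits induced by its internal edges, and $|\mathcal S(T)|\le K$. Two splits are compatible if some tree contains both. Every pairwise compatible set of splits is the split set of a tree.

*The tree poset.* Following Valdez Cabrera et al. (2025), write $T\preceq T'$ if $T$ is obtained from $T'$ by removing leaves and collapsing edges. All star trees are identified with a least element $T_0$ of rank zero. The rank of any other tree is its number of leaves plus its number of splits, minus four. Let $\rho(T,T')$ be the largest rank of a common lower bound. The false discovery proportion of $\widehat T$ relative to $T^\star$ is

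$$\mathrm{FDP}(\widehat T,T^\star)=\frac{\mathrm{rank}(\widehat T)-\rho(\widehat T,T^\star)}{\mathrm{rank}(\widehat T)},\qquad 0/0=0.$$

The FDR is its expectation. The family-wise error rate (FWER) is the probability that it is positive.

### 2.2 Resampling preliminaries

We assume the following throughout.

**Assumption 1.** The data $\mathcal D=(Z_1,\dots,Z_n)$ are i.i.d. from a distribution $\mathcal F$ on a countable set $\mathcal Z$.

The observations may be alignment columns, whole genes, or gene trees with missing leaves and unresolved nodes.

*Estimator.* An estimator $A$ maps each finite multiset $\nu$ of elements of $\mathcal Z$ to a tree on $\mathcal X$. We write $s\in A(\nu)$ when this tree has the split $s$. The distance $\|\nu-\nu'\|$ is the least number of single insertions and deletions that turn $\nu$ into $\nu'$.

*Resampling schemes.* A resample $\nu_W$ contains $W_i$ copies of $Z_i$, where $W$ is independent of $\mathcal D$. We consider three schemes.

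- The *bootstrap* makes $n$ draws with replacement.
- The *jackknife* makes $\lceil n/2\rceil$ draws without replacement.
- The *coin-flip jackknife* keeps each observation independently with probability $1/2$.

In each case $W$ is exchangeable and $\sum_iW_i\le n$. The number $M$ of positive weights satisfies $M/n\to r$ in probability, with $r=1-1/e$ for the bootstrap and $r=1/2$ otherwise. Put

$$L_r=\sqrt{r/(1-r)}.$$

Thus $L_r=\sqrt{e-1}$ for the bootstrap and $L_r=1$ for both jackknives.

*Support.* The support of a split $s$ is $\Pi_s=\mathbb P(s\in A(\nu_W)\mid\mathcal D)$.

*Gaussian notation.* We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $z_\alpha=-\Phi^{-1}(\alpha)$, with $z_0=\infty$.

In asymptotic statements $n\to\infty$, and $\mathcal X$, $\mathcal Z$, $\mathcal F$ and $A$ may all depend on $n$ unless we say otherwise.

## 3 Repeatable splits and false discoveries

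**Definition 1.** Fix an estimator, a scheme and a sample size. The *repeatability* of $s$ is $\kappa_s=\mathbb P(\Pi_s>1/2)$. The split is *repeatable* if $\kappa_s>1/2$, and *null* otherwise. Put

$$V(\alpha)=\#\{s\text{ null}:\Pi_s\ge1-\alpha\},\qquad \Lambda=\sum_{s\text{ null}}\kappa_s .$$

The splits with $\Pi_s>1/2$ make up the usual majority-rule consensus of the resampled trees. So $\kappa_s$ is the chance that an independent study of the same size would report $s$ in its consensus, and $\Lambda$ is the expected number of null splits in that consensus.

**Lemma 1.** *The repeatable splits form a tree $T^\star$, and $\Lambda\le K$. Moreover, let $\widehat T$ and $T$ be trees on $\mathcal X$, and suppose that $v$ of the $k$ splits of $\widehat T$ are absent from $T$. Then*

$$\mathrm{FDP}(\widehat T,T)\le \frac{v}{\max(k,1)}\qquad\text{and}\qquad \mathrm{FDP}(\widehat T,T)\le \frac vK+\mathbb I[v=k\ge1].$$

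We call $T^\star$ the *repeatable tree*. It does not depend on the observed data. By the lemma, it suffices to count null splits in order to control the FDR in the poset. All proofs are in the appendix.

## 4 False discovery control from support values

### 4.1 An isoperimetric inequality for subsample averages

**Definition 2.** An *$\varepsilon$-stable vote* is a function $u(\mathcal D,S)\in(0,1]$ of the data and a set $S\subseteq\{1,\dots,n\}$ with two properties. It depends on the data only through $(Z_i)_{i\in S}$, and

$$|\log u(\mathcal D,S)-\log u(\mathcal D,S\setminus\{i\})|\le\varepsilon\quad\text{for all }\mathcal D,\ S,\ i.$$

A small value of $u$ will mean that the subsample $S$ supports a given split.

**Theorem 2.** *Let $r\in[1/2,16/25]$, $\delta\in(0,1/4]$ and $\varepsilon=(\delta/25)^3$. Let $u$ be an $\varepsilon$-stable vote, and let $S$ contain each index independently with probability $r$. Put $U=\mathbb E[u(\mathcal D,S)\mid\mathcal D]$ and $\kappa=\mathbb P(U<1/2)$. Then for every $n$ and every $\alpha\in(0,1/3]$,*

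$$\mathbb P(U\le\alpha)\le 2\kappa\,\Phi\!\left(-\frac{(1-\delta)z_\alpha}{L_r}\right)+3\left(\kappa-\tfrac12\right)_++8e^{-1/\delta}\,\mathbb E(1-U).$$

The proof applies two inequalities in opposite directions. A reverse isoperimetric inequality over $S$ shows that the leave-one-out changes of $\Phi^{-1}(U)$ have Euclidean norm at most about $L_r$, for every dataset. A forward inequality over the data then shows that $\Phi^{-1}(U)$ is no more dispersed than a Gaussian with that standard deviation.

The last error term is proportional to $\mathbb E(1-U)$. This allows us to sum the bound over exponentially many splits.

### 4.2 Bounding the number of null splits

Say that $s$ is *$k$-fragile at $\nu$* if deleting some set of at most $k$ elements from $\nu$ changes whether $s\in A(\nu)$. Define

$$f_n(k)=\frac1K\,\mathbb E\,\#\{s: s\text{ is $k$-fragile at }\nu_W\}.$$

**Assumption 2.** For every fixed $k$, $f_n(k)\to0$.

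**Theorem 3.** *Under Assumptions 1 and 2, for each of the three schemes and uniformly over $\alpha\in[0,0.3]$,*

$$\mathbb E\,V(\alpha)\le 2\,\Phi(-z_\alpha/L_r)\,\Lambda+o(K).$$

*In particular, for either jackknife, $\mathbb E\,V(\alpha)\le2\alpha\Lambda+o(K)\le(2\alpha+o(1))K$.*

**Remark 1.** Assumption 2 allows every split to be uncertain. For example, apply majority rule to a jackknife resample of $m$ trees on $\mathcal X$. The count of $s$ is $C_s\sim\mathrm{Bin}(m,\pi_s)$, where $\sum_s\pi_s\le K$. Fragility requires $|2C_s-m|\le k$. For each $j$ in this range,

$$\mathbb P(C_s=j)=\frac{m\pi_s}{j}\,\mathbb P\big(\mathrm{Bin}(m-1,\pi_s)=j-1\big)=O(\pi_s/\sqrt m).$$

Hence $f_n(k)=O(n^{-1/2})$ for fixed $k$, uniformly in $\mathcal F$ and $\mathcal X$.

In the classical asymptotic regime, the estimator needs no condition and the bootstrap matches the jackknife.

**Theorem 4.** *Let $\mathcal X$ and $\mathcal Z$ be fixed and finite, and let $\mathcal F$ converge to a distribution with positive mass at every point. For any sequence of estimators, the bootstrap and the jackknife both satisfy $\mathbb E\,V(\alpha)\le2\alpha\Lambda+o(1)$, uniformly over $\alpha\in[0,0.3]$.*

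For a finite-sample result, we give less credit to resamples that contain a split only narrowly. A *margin* is a family of functions $d_s(\nu)\in[0,\infty)$ such that

$$|d_s(\nu)-d_s(\nu')|\le\|\nu-\nu'\|,\qquad d_s(\nu)=0\ \text{ if }s\notin A(\nu).$$

Every estimator has a margin: the number of insertions and deletions needed to lose $s$, capped at $n$. This is the distance to instability of Thakurta and Smith (2013). If $A$ maximizes a sum of per-observation scores in $[0,1]$, another margin is the drop in the optimal score when $s$ is forbidden.

Under the coin-flip jackknife, define

$$U_s=\mathbb E\big[e^{-\varepsilon d_s(\nu_W)}\mid\mathcal D\big].$$

We call $1-U_s$ the *discounted support*. For every $k>0$,

$$\Pi_s-\mathbb P\big(s\in A(\nu_W),\ d_s(\nu_W)\le k\mid\mathcal D\big)-e^{-\varepsilon k}\ \le\ 1-U_s\ \le\ \Pi_s. \tag{1}$$

So discounting changes little when margins are typically much larger than $1/\varepsilon$.

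**Theorem 5.** *Use the coin-flip jackknife with $\delta\in(0,1/4]$ and $\varepsilon=(\delta/25)^3$. Under Assumption 1 alone, for every estimator, margin, sample size and $\alpha\in(0,1/3]$,*

$$\mathbb E\,\#\{s\text{ null}:U_s\le\alpha\}\le2\,\Phi\big(-(1-\delta)z_\alpha\big)\,\Lambda+8Ke^{-1/\delta}.$$

**Remark 2.** The bounds in terms of $\Lambda$ in Theorems 3 and 5 hold for any rule that selects at most $K$ of finitely many features. The proofs are unchanged, except that Markov's inequality gives $\Lambda\le2K$ in place of $\Lambda\le K$. The bounds therefore apply to stability selection. They also apply to a single split, with $K=1$. If $s$ is null and, for every fixed $k$, is $k$-fragile with probability tending to zero, then its jackknife support satisfies $\mathbb P(1-\Pi_s\le\alpha)\le\alpha+o(1)$ for $\alpha\le0.3$.

### 4.3 Choosing a threshold to control the FDR

Under Assumption 2, Lemma 1 and Theorem 3 already cover the usual 95% jackknife consensus. Its FDR is at most $0.1+o(1)$, plus the probability that it has at least one split and none of its splits is repeatable. A data-dependent threshold removes the last term. We use the step-up rule of Benjamini and Yekutieli (2001), in the general form of Blanchard and Roquain (2008).

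**Algorithm 1: Thresholding support values**

1. **Input:** values $p_s$; a level $q\in(0,1/2]$; nonnegative weights $w_1,\dots,w_K$ that sum to one.
2. For $k=1,\dots,K$, set $x_k=(q/K)\sum_{j\le k}jw_j$.
3. Find the largest $\hat k$ with $x_{\hat k}>0$ and $\#\{s:p_s\le x_{\hat k}\}\ge\hat k$.
4. **Output:** the tree on $\mathcal X$ with splits $\{s:p_s\le x_{\hat k}\}$, or $T_0$ if there is no such $\hat k$.

**Theorem 6.** *In both cases below the selected splits are compatible, and errors are measured relative to $T^\star$.*

*(i) In the setting of Theorem 5, take $p_s=2\Phi\big((1-\delta)\Phi^{-1}(U_s)\big)+8e^{-1/\delta}$. Then $\mathrm{FDR}\le q$. If $w_1=1$, then also $\mathrm{FWER}\le q$.*

*(ii) In the setting of Theorem 3, take $p_s=2\Phi\big(-\Phi^{-1}(\Pi_s)/L_r\big)$. In the setting of Theorem 4, take $p_s=2(1-\Pi_s)$. If $w_j=0$ for $j<cK$, where $c>0$ is fixed, then $\mathrm{FDR}\le q+o(1)$.*

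*The FDR bounds also hold for the expected proportion of null splits among the reported splits.*

The multiplicity correction involves only $K$, although there are nearly $2^{|\mathcal X|-1}$ candidate splits. For the jackknife, the value $p_s$ in (ii) is twice the fraction of resamples that lack $s$.

### 4.4 Sharpness

**Proposition 7.** *Fix $\alpha\in(0,0.3]$.*

*(i) For each scheme and each sequence of leaf sets, there are distributions and estimators satisfying Assumptions 1 and 2 with $\Lambda/K\to1$ and $\mathbb E\,V(\alpha)/K\to2\Phi(-z_\alpha/L_r)$.*

*(ii) The factor $2\alpha$ in Theorem 4 is attained by majority rule.*

*(iii) Without Assumption 2, for each scheme and every $n$, one can have $\mathbb E\,V(0)=\Lambda=K/2$.*

In (iii), every null split in the consensus has 100% support, so raising the threshold removes none of them. Theorem 3 shows that fragility is the only way for its bound to fail.

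## 5 Application: species trees

Let the observations be gene trees, possibly unresolved and with missing leaves, and let $T^\circ$ be a species tree on $\mathcal X$. A quartet $aa'|bb'$ *lies across* a split if $a,a'$ are on one side and $b,b'$ are on the other.

**Assumption 3.** If $T^\circ$ does not display a quartet, then some other resolution of the same four leaves is at least as likely to be displayed by a gene tree.

This holds under the multispecies coalescent (Allman, Degnan and Rhodes, 2011). It continues to hold when taxa go missing independently of the gene tree.

Call $A$ a *quartet-plurality estimator* if, whenever $s\in A(\nu)$, each quartet across $s$ is displayed by more trees in $\nu$ than either alternative. Examples are majority rule, the $Q^*$ tree of the plurality quartets (Berry and Gascuel, 2000), and any estimator followed by collapsing the edges that fail this test.

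**Corollary 8.** *Under Assumptions 1 and 3, for a quartet-plurality estimator and the coin-flip jackknife, $T^\star\preceq T^\circ$. The finite-sample guarantees of Theorem 6(i) then hold relative to $T^\circ$.*

## 6 Discussion

Support values have a sharp frequentist interpretation in terms of replication. Unless a non-negligible fraction of splits hinge on a few observations, the 95% jackknife threshold asymptotically removes at least nine tenths of the non-repeatable splits in the consensus, in expectation and up to $o(K)$. In the worst case over such estimators, the delete-half jackknife is better calibrated than the bootstrap.

Several limitations remain. The constants in Theorem 5 are too conservative for routine use. We have treated supports as exact, ignoring the Monte Carlo error from finitely many resamples. We have not verified Assumption 2 for maximum likelihood or quartet maximization when the number of leaves grows. Finally, our trees retain every leaf, whereas the method of Valdez Cabrera et al. (2025) can discard leaves. Our bounds do not cover supports that are recomputed after a data-dependent removal of leaves.

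# Appendix

## A Proof of the isoperimetric inequality

Let $I=\phi\circ\Phi^{-1}$ and $\ell(x)=\min(x,1-x)$. Both are concave on $[0,1]$, symmetric about $1/2$, and zero at the endpoints. We use the facts

$$I'=-\Phi^{-1},\qquad I''=-1/I,\qquad(\Phi^{-1})'=1/I,\qquad I\ge\sqrt{2/\pi}\;\ell .$$

For $\tau\ge0$, let $\Psi_\tau(x)=\Phi(\Phi^{-1}(x)-\tau)$ on $[0,1]$, and $\Psi_\tau(x)=1$ for $x>1$. Then

$$\Psi_\tau(\kappa+x)\le2\kappa\,\Phi(-\tau)+3x\qquad\text{for }0\le\kappa\le\tfrac12,\ x\ge0. \tag{2}$$

To see this, note that $\Psi_\tau'(\Phi(y))=e^{\tau y-\tau^2/2}$. So $\Psi_\tau$ is convex on $[0,1]$ and vanishes at zero, which gives the case $x=0$. The derivative is at most $e^{1/2}$ on $[0,\Phi(1)]$, which covers $\kappa+x\le\Phi(1)$. Otherwise $x>1/3$, and (2) is trivial.

### A.1 Forward and reverse inequalities

In this subsection $0<b\le1/4$ and $B=1+4b$. By concavity, $I(x)/x$ decreases and $I(x)/(1-x)$ increases. Therefore

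$$1-b\le I(y)/I(c)\le1+b\qquad\text{whenever }c\in(0,1),\ |y-c|\le b\,\ell(c). \tag{3}$$

**Lemma 9.** *Let $c\in(0,1)$, and let $Y$ be a random variable with $|Y-c|\le b\,\ell(c)$. Then*

*(a) $(\mathbb EI(Y))^2+\mathrm{Var}(Y)/B\le I(\mathbb EY)^2$;*

*(b) $I(\mathbb EY)\le\mathbb E\sqrt{I(Y)^2+B(Y-c)^2}$.*

*Proof.* Taylor's formula at $\mathbb EY$, together with $I''=-1/I$ and (3), gives

$$\frac{\mathrm{Var}(Y)}{2(1+b)I(c)}\le I(\mathbb EY)-\mathbb EI(Y)\le\frac{\mathrm{Var}(Y)}{2(1-b)I(c)}. \tag{4}$$

Since $b\le1/4$, we have $B(1-b)\ge1+2b$. For (a), multiply the left inequality in (4) by $I(\mathbb EY)+\mathbb EI(Y)\ge2(1-b)I(c)$.

For (b), note that $\sqrt B\,|Y-c|\le\sqrt\pi\,b\,I(c)\le2bI(c)$. Hence

$$\sqrt{I(Y)^2+B(Y-c)^2}-I(Y)\ge\frac{B(Y-c)^2}{2I(Y)+\sqrt B|Y-c|}\ge\frac{B(Y-c)^2}{2(1+2b)I(c)}\ge\frac{(Y-c)^2}{2(1-b)I(c)}.$$

Take expectations, and use $\mathbb E(Y-c)^2\ge\mathrm{Var}(Y)$ and the right inequality in (4). ∎

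**Lemma 10.** *Let $S$ contain each of $1,\dots,n$ independently with probability $r$. Let $v(S)\in(0,1)$ satisfy $|v(S)-v(S\setminus\{i\})|\le b\,\ell(v(S\setminus\{i\}))$ for all $S$ and $i$. Then*

$$\sum_i\big(\mathbb Ev(S)-\mathbb Ev(S\setminus\{i\})\big)^2\le BL_r^2\,I(\mathbb Ev(S))^2.$$

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Let $Y$ be the conditional expectation of $v(S)$ given whether $n\in S$, and let $c$ be its value when $n\notin S$. Concavity of $\ell$ gives $|Y-c|\le b\,\ell(c)$.

Apply the induction hypothesis conditionally on whether $n\in S$, and then average. By the triangle inequality, the first $n-1$ terms sum to at most $BL_r^2(\mathbb EI(Y))^2$. The last term is $(\mathbb EY-c)^2=L_r^2\,\mathrm{Var}(Y)$. Lemma 9(a) completes the step. ∎

**Lemma 11.** *Let $g,g_1,\dots,g_n$ be $(0,1)$-valued functions of independent variables $Z_1,\dots,Z_n$. Suppose that $g_i$ does not depend on $Z_i$ and that $|g-g_i|\le b\,\ell(g_i)$. Then*

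$$I(\mathbb Eg)\le\mathbb E\sqrt{I(g)^2+B\textstyle\sum_i(g-g_i)^2}.$$

*Proof.* We again use induction. Let $\mathbb E_n$ integrate out $Z_n$. By concavity of $\ell$, the functions $\mathbb E_ng$ and $\mathbb E_ng_i$, $i<n$, satisfy the hypotheses in $n-1$ variables. So

$$I(\mathbb Eg)\le\mathbb E\sqrt{I(\mathbb E_ng)^2+B\textstyle\sum_{i<n}(\mathbb E_n(g-g_i))^2}.$$

Lemma 9(b) with $c=g_n$ gives $I(\mathbb E_ng)\le\mathbb E_n\sqrt{I(g)^2+B(g-g_n)^2}$. Substitute this bound, and move $\mathbb E_n$ outside the Euclidean norm by convexity. ∎

### A.2 Rarely supported features

The next lemma follows the entropy argument of Gavinsky et al. (2015).

**Lemma 12.** *In the setting of Theorem 2, let $\mu=\mathbb E(1-U)$. Then $\mathbb P(U\le1/3)\le4\mu^{25/24}$.*

*Proof.* Suppose that $\beta=\mathbb P(U\le1/3)>0$. Let $P$ be the law of $\mathcal D$, and let $P'$ be its law given $U\le1/3$. Then $\mathrm{KL}(P'\|P)=\log(1/\beta)$. Write this divergence as $\sum_i\Delta_i$ by the chain rule, where $\Delta_i$ is the conditional divergence of $Z_i$ given $Z_1,\dots,Z_{i-1}$.

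Since $P$ is a product measure, convexity shows that conditioning on fewer earlier coordinates can only decrease $\Delta_i$. The marginals on $S$ therefore satisfy $\mathrm{KL}(P'_S\|P_S)\le\sum_{i\in S}\Delta_i$. The right side has expectation $r\log(1/\beta)$.

Now toss a coin with success probability $1-u(\mathcal D,S)$. It depends only on $S$ and $(Z_i)_{i\in S}$. It succeeds with probability $\mu$ under $P$, and with probability at least $2/3$ under $P'$. The data processing inequality gives

$$\tfrac23\log(1/\mu)-\log2\le r\log(1/\beta).$$

Thus $\beta\le2^{1/r}\mu^{2/(3r)}\le4\mu^{25/24}$. ∎

### A.3 Proof of Theorem 2

Put $\gamma=\delta/25\le1/100$, so that $\varepsilon=\gamma^3$. Put $\eta=e^{-1/\gamma}$ and $L=L_r\ge1$.

**Step 1: a pointwise gradient bound.** Let $v=(1-\gamma)u$, so that $\ell(v)\ge\gamma v$. Since $e^\varepsilon-1\le2\gamma^3$, Lemma 10 applies with $b=2\gamma^2$ for every fixed dataset. Let

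$$Q=\mathbb E[v(\mathcal D,S)\mid\mathcal D],\qquad Q_i=\mathbb E[v(\mathcal D,S\setminus\{i\})\mid\mathcal D].$$

Then $Q_i$ does not depend on $Z_i$, and

$$\sum_i(Q-Q_i)^2\le(1+8\gamma^2)L^2I(Q)^2,\qquad|Q-Q_i|\le2\gamma^2\ell(Q_i),\qquad|\log(Q/Q_i)|\le\gamma^3.$$

Set $H=(-\Phi^{-1}(Q))_+$ and $H_i=(-\Phi^{-1}(Q_i))_+$. By (3), $I\ge I(Q)/(1+8\gamma^2)$ between $Q$ and $Q_i$. Also $H$ is a $2$-Lipschitz function of $\log Q$, because $x/I(x)\le2$ for $x\le1/2$. Hence

$$\sum_i(H-H_i)^2\le(1+8\gamma^2)^3L^2\le(1+\gamma)^2L^2,\qquad|H-H_i|\le2\gamma^3. \tag{5}$$

**Step 2: a differential inequality.** Let $\psi(x)=1/(1+e^{-x})$. For $t\in\mathbb R$, set

$$g=\psi\big((H-t)/\gamma^2\big),\qquad g_i=\psi\big((H_i-t)/\gamma^2\big),\qquad R(t)=\mathbb Eg.$$

Then $-R'(t)=\gamma^{-2}\mathbb E[g(1-g)]$. The logarithms of $\psi$, $1-\psi$ and $\psi'$ are $1$-Lipschitz, and the arguments of $g$ and $g_i$ differ by at most $2\gamma$. Since $e^{2\gamma}\le1+3\gamma$,

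$$|g-g_i|\le3\gamma\,\ell(g_i),\qquad|g-g_i|\le(1+3\gamma)\gamma^{-2}g(1-g)\,|H-H_i|.$$

Apply Lemma 11 with $b=3\gamma$. Using (5) and $(1+6\gamma)(1+3\gamma)(1+\gamma)\le1+11\gamma$, we obtain

$$I(R)\le\mathbb EI(g)+(1+11\gamma)L\,(-R').$$

For $z\ge0$, the tangent to $I$ at $\Phi(-z)$ gives $I(x)\le\phi(z)+zx$. By symmetry, $I(x)\le\phi(z)+2z\,x(1-x)$. Taking $z=2/\sqrt\gamma$ yields

$$\mathbb EI(g)\le\frac{\eta^2}{\sqrt{2\pi}}+4\gamma^{3/2}(-R').$$

The second term is at most $\gamma L(-R')$. If $\eta\le R\le1-\eta$, the first term is at most $\gamma I(R)$. In that range, therefore,

$$-\frac{d}{dt}\Phi^{-1}(R(t))=\frac{-R'}{I(R)}\ge\frac{1-\gamma}{(1+12\gamma)L}\ge\frac{1-13\gamma}{L}. \tag{6}$$

**Step 3: integration.** Let $t_0=3\gamma$ and $t_1=z_\alpha-\gamma$. If $U\ge1/2$, then $Q\ge(1-\gamma)/2$ and so $H\le2\gamma$. If $U\le\alpha$, then $H\ge z_\alpha$. Since $\psi(-1/\gamma)\le\eta$,

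$$R(t_0)\le\kappa+\eta,\qquad R(t_1)\ge\mathbb P(U\le\alpha)-\eta.$$

Because $z_\alpha>0.4$, we have $t_1-t_0\ge(1-10\gamma)z_\alpha$. Put $\tau=(1-25\gamma)z_\alpha/L$. We claim that

$$\mathbb P(U\le\alpha)\le\Psi_\tau(\kappa+2\eta)+2\eta.$$

This is immediate if $R(t_1)<\eta$ or $R(t_0)>1-\eta$. Otherwise (6) holds throughout $[t_0,t_1]$, and integration gives $R(t_1)\le\Psi_\tau(R(t_0))$, which implies the claim. Applying (2) at $\min(\kappa,1/2)$, we get

$$\mathbb P(U\le\alpha)\le2\kappa\,\Phi(-\tau)+3(\kappa-\tfrac12)_++8\eta.$$

Finally, let $\mu=\mathbb E(1-U)$. If $\mu\ge\eta^{24/25}$, then $8\eta\le8\mu\eta^{1/25}$. If not, Lemma 12 gives $\mathbb P(U\le\alpha)\le4\mu\eta^{1/25}$ directly. Since $\eta^{1/25}=e^{-1/\delta}$, the theorem follows. ∎

## B Proofs of false discovery control

### B.1 Proof of Lemma 1

Two splits with support above $1/2$ occur together in some resampled tree, so they are compatible. Hence at most $K$ splits have support above $1/2$, and $\sum_s\kappa_s\le K$. Two repeatable splits both have support above $1/2$ for some dataset, so they too are compatible.

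If $v<k$, the $k-v$ shared splits form a common lower bound on $\mathcal X$. Then $\mathrm{FDP}\le v/(k+K-1)$, which is at most both $v/k$ and $v/K$. If $v=k\ge1$, use $\mathrm{FDP}\le1$. If $k=0$, then $\mathrm{FDP}=0$. ∎

### B.2 Proof of Theorem 3

We approximate each support by the average of a stable vote. Fix $\delta\in(0,1/4]$, $\theta\in(0,0.01]$ and $r<r_1<r_2\le16/25$. This is possible because $1-1/e<16/25$. Put $\varepsilon=(\delta/25)^3$, fix an integer $k\ge5/(\theta\varepsilon)$, and let $m=\lfloor r_1n\rfloor$.

**Step 1: a Lipschitz version of the estimator.** Let $E_s$ be the set of multisets at which $s$ is neither selected nor $k$-fragile. Define

$$c_s(\nu)=\min\{1,\mathrm{dist}(\nu,E_s)/k\},$$

with $c_s=1$ if $E_s$ is empty. This function is $(1/k)$-Lipschitz.

If $s$ is not $k$-fragile at $\nu$, then $c_s(\nu)=\mathbb I[s\in A(\nu)]$. This is clear when $s\notin A(\nu)$. Suppose that $s\in A(\nu)$ and that some $\nu'\in E_s$ has $\|\nu-\nu'\|\le k$. The multiset $\nu\cap\nu'$ arises from each of $\nu$ and $\nu'$ by at most $k$ deletions. Its tree would then both contain and lack $s$, a contradiction.

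Let $\zeta_s=\mathbb P(s\text{ is $k$-fragile at }\nu_W\mid\mathcal D)$. We conclude that

$$\big|\mathbb E[c_s(\nu_W)\mid\mathcal D]-\Pi_s\big|\le\zeta_s,\qquad\sum_s\mathbb E\zeta_s=Kf_n(k). \tag{7}$$

**Step 2: resampling inside a subset.** Let $|S|\ge m$. On the event $M\le m$, form $W^S$ by moving the $M$ positive entries of $W$ to positions in $S$ through a uniformly random injection. Put

$$\bar c_s(S)=\mathbb E\big[\mathbb I[M\le m]\,c_s(\nu_{W^S})\mid\mathcal D\big],\qquad a(j)=\min\{1,(j-m)_+/k\},$$

and define

$$u_s(\mathcal D,S)=1-(1-\theta)\,a(|S|)\,\bar c_s(S),$$

with $u_s=1$ when $|S|\le m$. This function depends on the data only through $(Z_i)_{i\in S}$, and $u_s\ge\theta$.

Let $|S|>m$ and $i\in S$. Couple $W^S$ with $W^{S\setminus\{i\}}$ by moving the weight at $i$, if there is one, to a uniformly chosen unoccupied position of $S$. Such a position exists because $M<|S|$. By symmetry, the resulting injection into $S\setminus\{i\}$ is uniform. The two resamples are within distance $2W_i^S$, and the expected weight at $i$ is at most $n/|S|\le2$.

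It follows that $|\bar c_s(S)-\bar c_s(S\setminus\{i\})|\le4/k$. So removing an index changes $u_s$ by at most $5/k$, and changes $\log u_s$ by at most $5/(k\theta)\le\varepsilon$. Thus $u_s$ is an $\varepsilon$-stable vote.

**Step 3: comparison with the support.** Let $S$ contain each index independently with probability $r_2$, and put $\widetilde U_s=\mathbb E[u_s(\mathcal D,S)\mid\mathcal D]$. Given $|S|\geq m$ and its value, a uniform injection into the random set $S$ is a uniform injection into $\{1,\dots,n\}$. Since $W$ is exchangeable,

$$1-\widetilde U_s=(1-\theta)\;\mathbb Ea(|S|)\;\mathbb E\big[\mathbb I[M\le m]\,c_s(\nu_W)\mid\mathcal D\big].$$

Both $\mathbb Ea(|S|)$ and $\mathbb P(M\le m)$ tend to one. By (7), for all large $n$, all splits and all datasets,

$$\Pi_s-\zeta_s-2\theta\le1-\widetilde U_s\le(1-\theta)(\Pi_s+\zeta_s).$$

On the event $\zeta_s\le\theta/2$, this has two consequences. If $\Pi_s\ge1-\alpha$, then $\widetilde U_s\le\alpha+3\theta<1/3$. If $\Pi_s\le1/2$, then $\widetilde U_s\ge1/2$.

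Let $e_s=\mathbb P(\zeta_s>\theta/2)$, so that $\mathbb P(\widetilde U_s<1/2)\le\kappa_s+e_s$. For a null split, Theorem 2 gives

$$\mathbb P(\Pi_s\ge1-\alpha)\le2\kappa_s\,\Phi\!\left(-\frac{(1-\delta)z_{\alpha+3\theta}}{L_{r_2}}\right)+5e_s+8e^{-1/\delta}\,\mathbb E(\Pi_s+\zeta_s).$$

We have $\sum_s\Pi_s\le K$, and Markov's inequality gives $\sum_se_s\le2Kf_n(k)/\theta$. Summing over the null splits,

$$\mathbb E\,V(\alpha)\le2\Phi\!\left(-\frac{(1-\delta)z_{\alpha+3\theta}}{L_{r_2}}\right)\Lambda+K\left(\frac{10f_n(k)}\theta+8e^{-1/\delta}(1+f_n(k))\right).$$

Let $n\to\infty$, and then let $\delta,\theta\to0$ and $r_2\to r$. The result is uniform in $\alpha$, because $\Lambda\le K$ and $(\alpha,c)\mapsto\Phi(-cz_\alpha)$ is uniformly continuous on $[0,1/3]\times[1/2,1]$. ∎

### B.3 Proof of Theorem 4

If $\mathcal Z$ has one point, the supports are deterministic and the claim is trivial. Otherwise, omit one point of $\mathcal Z$. For the remaining points, let $N$ and $N^*$ be the count vectors of the data and the resample, and let $F_n$ be the probability vector. Let $m$ be the resample size, and let $\xi,\xi^*$ be independent and uniform on the centered unit cube. Define

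$$X=\frac{N+\xi-nF_n}{\sqrt n},\qquad X^*=\frac{(n/m)(N^*+\xi^*)-nF_n}{\sqrt n}.$$

The vector $X^*$ determines $N^*$. So the event $s\in A(\nu_W)$ has the form $X^*\in C_s$ for a Borel set $C_s$, which may depend on $n$.

Let $G\sim N(0,\Sigma)$, where $\Sigma$ is the limiting multinomial covariance, which is nonsingular. The local limit theorems for the multinomial and multivariate hypergeometric laws, with Scheffé's lemma, give two facts. The law of $X$ converges in total variation to that of $G$. So does the conditional law of $X^*-X$ given $(N,\xi)$, in probability. Thus $\Pi_s-h_s(X)\to0$ in probability, where $h_s(x)=\mathbb P(x+G\in C_s)$.

The Neyman–Pearson lemma gives

$$h_s(y)\ge\Phi\big(\Phi^{-1}(h_s(x))-|\Sigma^{-1/2}(x-y)|\big).$$

Fix $\theta\in(0,0.1)$ and put $\tau=z_{\alpha+\theta}-z_{1/2-\theta}>0$. The set $\{h_s\ge1/2+\theta\}$ then contains the $\tau$-neighborhood of $\{h_s\ge1-\alpha-\theta\}$ in this metric. The Gaussian isoperimetric inequality (Borell, 1975) states that the $\tau$-neighborhood of a set of Gaussian measure $x$ has measure at least $\Phi(\Phi^{-1}(x)+\tau)$. Hence, uniformly in $\alpha$,

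$$\mathbb P(\Pi_s\ge1-\alpha)\le\Psi_\tau\big(\mathbb P(h_s(G)\ge\tfrac12+\theta)\big)+o(1)\le\Psi_\tau(\kappa_s+o(1))+o(1).$$

Apply (2), sum over the boundedly many null splits, and let $\theta\to0$. ∎

### B.4 Proof of Theorem 5

The function $\exp(-\varepsilon d_s)$, evaluated on the subsample indexed by $S$, is an $\varepsilon$-stable vote. Since $1-U_s\le\Pi_s$, every null split has $\mathbb P(U_s<1/2)\le\kappa_s\le1/2$, and $\sum_s\mathbb E(1-U_s)\le K$. Apply Theorem 2 with $r=1/2$ and sum over the null splits. ∎

### B.5 Proof of Theorem 6

Every threshold satisfies $x_k\le q\le1/2$. In each case $p_s\le1/2$ implies $\Pi_s\ge3/4$, so the selected splits are compatible.

Let $N(x)$ count the null splits with $p_s\le x$. For $x\le1/2$, Theorem 5 and $\Lambda\le K$ give $\mathbb EN(x)\le Kx$ in case (i). In case (ii), Theorem 3 or 4 gives $\mathbb EN(x)\le Kx+o(K)$, uniformly in $x$.

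Put $b_k=1/k-1/(k+1)$ for $k<K$ and $b_K=1/K$, so that $\sum_{k\ge j}b_k=1/j$. Let $k_0$ be the least index with $x_{k_0}>0$. When the output is not $T_0$, the proportion of null splits among those selected is at most

$$\frac{N(x_{\hat k})}{\hat k}=\sum_{k\ge\hat k}b_kN(x_{\hat k})\le\sum_{k\ge k_0}b_kN(x_k).$$

In case (i), the expectation of the right side is at most

$$q\sum_kb_k\sum_{j\le k}jw_j=q\sum_jw_j=q.$$

In case (ii) there is an additional term $o(K)/k_0$, which is $o(1)$ because $k_0\ge cK$. Lemma 1 transfers both bounds to the FDR in the poset.

If $w_1=1$, every threshold equals $q/K$. In case (i) this gives $\mathrm{FWER}\le\mathbb EN(q/K)\le q$. ∎

### B.6 Proof of Corollary 8

Let $s\notin\mathcal S(T^\circ)$. Some quartet across $s$ is not displayed by $T^\circ$. Otherwise the two sides of $s$ would span disjoint subtrees of $T^\circ$, and an edge would separate them.

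Choose an alternative resolution of this quartet as in Assumption 3. Let $Y_i=1$ if $Z_i$ displays the quartet, $Y_i=-1$ if it displays the alternative, and $Y_i=0$ otherwise. If $\Pi_s>1/2$, then $s$ is selected on some subset of the observations and also on its complement. The sum of the $Y_i$ is positive on both, so $\sum_iY_i>0$.

Given which $Y_i$ are nonzero, their signs are independent, and each is positive with probability at most $1/2$. Hence $\kappa_s\le\mathbb P(\sum_iY_i>0)\le1/2$. Every split outside $T^\circ$ is therefore null. The claim follows from Theorem 6(i), applied to null splits, and Lemma 1 with $T=T^\circ$. ∎

## C Proof of Proposition 7

Label the leaves $1,\dots,|\mathcal X|$. Let $T_+$ be the caterpillar with leaf order $1,2,\dots,|\mathcal X|$, and let $T_-$ be the caterpillar with order $2,\dots,|\mathcal X|,1$. Every split of $T_-$ separates leaves 1 and 2, and no split of $T_+$ does. So the two trees share no split.

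(i) Let $Z_i$ consist of a fair sign $\sigma_i$ and an independent tag that is uniform on $n^3$ values. Given a multiset, let $Y$ be the sum of the signs of its distinct elements. The estimator returns $T_+$ if $Y>0$, $T_-$ if $Y<0$, and the star if $Y=0$.

With probability tending to one, all tags in the data differ. The value of $Y$ on a resample is then the sum of a simple random sample of $M$ of the $n$ signs. Put $G_n=n^{-1/2}\sum_i\sigma_i$. By the hypergeometric central limit theorem, the conditional law of $Y/\sqrt n$ given the data is asymptotically $N(rG_n,\,r(1-r))$. The splits of $T_\pm$ therefore have support $\Phi(\pm L_rG_n)+o_{\mathbb P}(1)$.

These $2K$ splits have equal repeatability by symmetry. It is at most $1/2$, because $T_+$ and $T_-$ cannot both have majority support, and it tends to $1/2$. So all splits are null, $\Lambda/K\to1$, and $\mathbb E\,V(\alpha)/K\to2\Phi(-z_\alpha/L_r)$. One deletion changes $Y$ by at most one, so $f_n(k)\le2\,\mathbb P(|Y|\le k)\to0$.

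(ii) Drop the tags and count signs with multiplicity. This is majority rule applied to a uniform sample from $\{T_+,T_-\}$. For both the bootstrap and the jackknife, the supports are $\Phi(\pm G_n)+o_{\mathbb P}(1)$. Hence $\Lambda/K\to1$ and $\mathbb E\,V(\alpha)/K\to2\alpha$.

(iii) Give one value $z^\dagger$ probability $1-2^{-1/n}$. Let the estimator return $T_+$ if $z^\dagger$ is absent, and the star otherwise. With probability $1/2$ the data do not contain $z^\dagger$, and all $K$ splits of $T_+$ have support one. Otherwise their support is at most $\mathbb P(W_1=0)\le1/2$. Each of these splits thus has $\kappa_s=1/2$ and is null, and $\mathbb E\,V(0)=\Lambda=K/2$. ∎
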